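# A short regret analysis for distributed zeroth-order online optimization with communication delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the primal-dual push-sum algorithm of Inoue, Hayashi and Takai for online optimization with coupled constraints, bandit feedback and communication delays. A short, self-contained proof of its bounds on dynamic regret and constraint violation is given. Both bounds come from one balance identity for the sum of the dual variables, and the errors due to sampling and communication are absorbed by the damping in the dual update. The argument also lowers the term $T^{1/2+2c}$ in the regret to $\sqrt T$.

The published statement needs a correction: a two-agent example has linear regret when both the network and the constraints vary. The bounds are proved when either one is time-invariant, and in general with an added term for the variation of the constraints. If the tracking variable is removed from the algorithm, no added term is needed.

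## 1 | INTRODUCTION

In distributed online optimization, agents make repeated decisions under costs that change over time. When they share a resource, their decisions are coupled by a constraint that no single agent knows. Primal-dual methods handle this coupling by having the agents agree on a multiplier.

Several such methods have been analysed. Lee and Zavlanos treated balanced networks under the assumption of bounded multipliers [2]. Li et al. removed this assumption by damping the dual update, and used push-sum for unbalanced networks [3]. Time-varying constraints have been studied with doubly stochastic weights, under bandit feedback [4] and with constraint tracking [5]. Wang et al. obtained a square-root regret term on unbalanced networks with a different algorithm, which uses full knowledge of fixed local constraints and has no delays [6]. Delays are commonly modelled by adding virtual nodes to the graph [7, 8].

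Inoue, Hayashi and Takai combined the method of [3] with bandit feedback and delays [1]. For the step-sizes $k^{-1/2}$ and $k^{-c}$ with $c\in(0,1/4)$, their Theorem 1 asserts

$$
\mathrm{Reg}=O\big(T^{\frac12+2c}+V_T\big),\qquad
\mathrm{Reg}^{\mathrm c}=O\big(T^{1-\frac c2}+T^{\frac{1-c}2}V_T^{\frac12}\big),\tag{1}
$$

where $V_T$ measures the movement of the optimal strategy. The proof uses eight lemmas, three of which are quoted and four of which are referred to arguments in [9]. It first bounds the multipliers a priori. It then splits a saddle-point gap into eight terms and estimates the result at two dual comparators.

This paper gives a shorter route, with the following features.

- The proof needs no a priori bound $O(k^c)$ on the multipliers, no dual comparator and no Slater point. The errors of the algorithm are charged to one quantity, which the damping absorbs. The violation is bounded by summing the dual update. Every lemma is proved here.
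- The term $T^{1/2+2c}$ improves to $\sqrt T$, and the range of $c$ widens to $(0,1/2)$.
- As printed, (1) is false, so we prove a corrected statement. It gives (1) for the algorithm of [1] if the constraints vary slowly or if the network is time-invariant. After a one-line simplification of the algorithm, it gives (1) with neither restriction.

The individual devices are known. Absorbing multiplier-dependent errors into a damping term goes back to Mahdavi et al. [10]; see [11] for decreasing step-sizes. The dual update is summed in [2]. The drift of the squared average multiplier is used in [6], which is the closest analysis to ours. Lemmas 1, 2 and 4 adapt standard arguments from [12], [13] and [14], respectively. Our contribution is to combine these devices so that the same absorption also handles the tracking and delay errors.

Section 2 states the problem and Section 3 the algorithm. Section 4 presents the analysis. Section 5 shows why the corrections are needed, and Section 6 concludes.

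## 2 | PROBLEM FORMULATION

### 2.1 | Notations

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B^n$ for the unit ball, $\Pi_{\mathcal S}$ for the projection onto $\mathcal S$, and $[\cdot]_+$ for the positive part. Vectors are compared entry by entry. Unless limits are shown, $\sum_k$ runs over $1\le k\le T$ and $\sum_i$ over the agents $\mathcal I=\{1,\dots,N\}$. The step-sizes are

$$a_k=k^{-1/2},\qquad b_k=k^{-c},\qquad 0<c<1/2.$$

The letter $C$ denotes a positive constant that may change from line to line. It does not depend on $k$, $T$ or the random samples. The notation $u\lesssim v$ means $u\le Cv$.

### 2.2 | Multiagent system

At iteration $k$, the agents communicate over a directed graph $(\mathcal I,\mathcal E_k)$ with weights $Q_k=[q_{ij}^k]$. Agent $i$ has a decision set $\mathcal X_i\subset\mathbb R^{n_i}$, a cost $f_{i,k}$ and an $\mathbb R^m$-valued constraint function $g_{i,k}$. The functions, graphs and delays do not depend on the random samples.

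**Assumption 1.** Each $Q_k$ is column stochastic. For some $p\in(0,1)$, we have $q_{ij}^k\ge p$ if $i=j$ or $(j,i)\in\mathcal E_k$, and $q_{ij}^k=0$ otherwise. For some integer $B$, every union $\mathcal E_{tB+1}\cup\dots\cup\mathcal E_{(t+1)B}$, $t\ge0$, is strongly connected.

**Assumption 2.** Each $\mathcal X_i$ is compact and convex. The function $f_{i,k}$ and the components of $g_{i,k}$ are convex and $L$-Lipschitz on a convex set $\mathbb K_i\supset\mathcal X_i$, and $\|g_{i,k}\|\le B_g$ on $\mathcal X_i$.

### 2.3 | Constrained online optimization

Let $\mathcal X=\prod_i\mathcal X_i$, $F_k(x)=\sum_i f_{i,k}(x_i)$ and $G_k(x)=\sum_i g_{i,k}(x_i)$. We replace Slater's condition by feasibility.

**Assumption 3.** For every $k$, the set $\{x\in\mathcal X\mid G_k(x)\le\mathbf 0\}$ is nonempty.

Let $x_*^k$ minimize $F_k$ on this set. The dynamic regret and the constraint violation of decisions $x^k$ are

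$$
\mathrm{Reg}=\mathbb E\sum_k\big(F_k(x^k)-F_k(x_*^k)\big),\qquad
\mathrm{Reg}^{\mathrm c}=\mathbb E\Big\|\Big[\sum_kG_k(x^k)\Big]_+\Big\|.
$$

With $\omega_k=\max_i\max_{x\in\mathcal X_i}\|g_{i,k+1}(x)-g_{i,k}(x)\|$, the variations of the optimal strategy and of the constraints are

$$
V_T=\sum_k\frac1{a_k}\sum_i\|x_{i,*}^{k+1}-x_{i,*}^k\|,\qquad
W_T=\sum_k\frac{\omega_k^2}{b_k}.
$$

### 2.4 | Bandit feedback

For a scalar function $\varphi$ of $n$ variables and a smoothing parameter $\delta>0$, the two-point gradient estimate is

$$
\tilde d_\varphi(x)=\frac n{2\delta}\big(\varphi(x+\delta u)-\varphi(x-\delta u)\big)u,
$$

where $u$ is uniform on the unit sphere. Its mean is an approximate subgradient.

**Lemma 1.** *Let $\varphi$ be convex and $L$-Lipschitz on a convex set $\mathbb K\supset x+\delta\mathbb B^n$. Then $\|\tilde d_\varphi(x)\|\le nL$, and for all $x'\in\mathbb K$,*

$$\langle\mathbb E\,\tilde d_\varphi(x),x-x'\rangle\ge\varphi(x)-\varphi(x')-2L\delta.$$

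To leave room for sampling, the decision sets may be shrunk by a factor $1-\gamma_k$.

**Assumption 4.** The shrink rates $\gamma_k\in[0,1]$ are nonincreasing, and $\mathbf 0\in\mathcal X$ unless they all vanish. The rate $\gamma_k$ and the smoothing parameters of iteration $k$ are at most $Ca_k$. Agent $i$'s sampling balls $x_i^k+\delta\mathbb B^{n_i}$ lie in $\mathbb K_i$.

This covers the parameters $\delta\le h/k$ of [1]. If $\mathbb K_i\supset\mathcal X_i+h\mathbb B^{n_i}$, one can take $\gamma_k=0$, which gives the projection analysed in [1, Equation (24)]. If instead $\mathbb K_i=\mathcal X_i\supset\theta\mathbb B^{n_i}$ with $\theta\ge h$, one can take $\gamma_k=h/(\theta k)$ and start in $(1-\gamma_1)\mathcal X$.

## 3 | DISTRIBUTED BANDIT FEEDBACK OPTIMIZATION WITH COMMUNICATION DELAYS

The share that agent $j$ sends to agent $i$ at iteration $k$ arrives after $\kappa_{ij}^k$ iterations.

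**Assumption 5.** The delays are integers with $0\le\kappa_{ij}^k\le\mu-1$ and $\kappa_{ii}^k=0$.

We use the enlarged graph of [1, Section 4], in which virtual nodes $N+1,\dots,\mu N$ hold the shares in transit. Its weight matrix $A_k$ is defined by columns:

- Column $j\le N$ has the entry $q_{ij}^k$ in row $i+N\kappa_{ij}^k$, for each $i\in\mathcal I$.
- Column $j>N$ has the entry $1$ in row $j-N$.

All other entries vanish, so $A_k$ is column stochastic. It acts coordinatewise on arrays that have one vector at each node. We abbreviate $g_i^k=g_{i,k}(x_i^k)$ and set $g_i^0=g_i^1$.

**ALGORITHM 1** Primal-dual push-sum with bandit feedback [1].

**Require:** $x_i^1\in\mathcal X_i$, $\psi_i^1=1$, $\rho_i^1=\mathbf 0$ and $y_i^1=g_i^1$ for $i\in\mathcal I$. Virtual nodes start with zero values.

**for** $k=1,2,\dots$ **do**

Communicate:
$$\psi^{k+1}=A_k\psi^k,\qquad \xi^k=A_k\rho^k,\qquad \zeta^k=A_ky^k.$$

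Each agent $i$, using sampling directions independent of the past, computes
$$
\lambda_i^k=\frac{\xi_i^k}{\psi_i^{k+1}},\qquad z_i^k=\frac{\zeta_i^k}{\psi_i^{k+1}},\qquad
s_i^k=\tilde d_{f_{i,k}}(x_i^k)+\sum_{\ell=1}^m[\lambda_i^k]_\ell\,\tilde d_{[g_{i,k}]_\ell}(x_i^k),
$$
$$x_i^{k+1}=\Pi_{(1-\gamma_k)\mathcal X_i}(x_i^k-a_ks_i^k),\tag{2}$$
$$\rho_i^{k+1}=\big[\xi_i^k+a_k(z_i^k-b_k\xi_i^k)\big]_+,\tag{3}$$
$$y_i^{k+1}=\zeta_i^k+g_i^k-g_i^{k-1}.\tag{4}$$

Each virtual node $j$ stores $\rho_j^{k+1}=\xi_j^k$ and $y_j^{k+1}=\zeta_j^k$.

**end for**

We also consider the *local rule*, which sets $z_i^k=g_i^k$ and discards $y$ and $\zeta$. A dual update of this kind appears in [4] for doubly stochastic weights.

## 4 | CONVERGENCE ANALYSIS

Assumptions 1–5 hold throughout this section. The lemmas apply both to Algorithm 1 and to the local rule. For an array $w$ on the enlarged graph, let $\bar w=\frac1N\sum_{j=1}^{\mu N}w_j$. Multiplication by $A_k$ preserves $\bar w$, so $\bar\psi^k=1$. The next lemma is the only other fact about the network that we need.

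**Lemma 2.** *There are $r,\sigma\in(0,1)$ such that the following hold for all $i\in\mathcal I$ and $k\ge1$. First, $r\le\psi_i^k\le N$. Second, if $w^1=\epsilon^0$ and $w^{t+1}=A_tw^t+\epsilon^t$ for $t\ge1$, then*

$$\Big\|\frac{[A_kw^k]_i}{\psi_i^{k+1}}-\bar w^k\Big\|\lesssim\sum_{t=0}^{k-1}\sigma^{k-t}\|\epsilon^t\|.$$

Put $\Lambda_k=1+\|\bar\rho^k\|$. The proof compares two quantities:

$$
S=\sum_ka_k\Lambda_k^2,\qquad
\Phi=\sqrt T\,\|\bar\rho^{T+1}\|^2+\sum_kb_k\|\bar\rho^k\|^2.
$$

The errors cost a multiple of $S$, while the dual update gains a multiple of $\Phi$. Since $a_k/b_k\to0$, the gain covers the cost up to $O(\sqrt T)$.

Define the total dual input, the tracking error and the disagreement by

$$Z_k=\sum_iz_i^k,\qquad e_k=G_k(x^k)-Z_k,\qquad d_k=\max_{i\in\mathcal I}\|\lambda_i^k-\bar\rho^k\|.$$

**Lemma 3.** *On every sample path, $\|z_i^k\|\lesssim1$, $\|\lambda_i^k\|+\|s_i^k\|\lesssim\Lambda_k$, and*

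$$\|x_i^{k+1}-x_i^k\|+\|\rho_i^{k+1}-\xi_i^k\|+\|\bar\rho^{k+1}-\bar\rho^k\|\lesssim a_k\Lambda_k,\tag{5}$$

$$\sum_k(d_k+d_k^2)\lesssim S,\qquad\sum_k\frac{\|e_k\|^2}{b_k}\lesssim S+W_T.\tag{6}$$

The primal update is online gradient descent, which gives the following bound.

**Lemma 4.** *We have*
$$\mathrm{Reg}+\mathbb E\sum_k\langle\bar\rho^k,G_k(x^k)\rangle\lesssim\mathbb ES+V_T.$$

For the dual update, let $a_k\pi_i^k\ge\mathbf 0$ be the vector added by the projection in (3). Summing the update over all nodes gives the *balance identity*

$$
Z_k=N\,\frac{\bar\rho^{k+1}-\bar\rho^k}{a_k}+b_k\sum_i\xi_i^k-\sum_i\pi_i^k.\tag{7}
$$

Pairing (7) with $\bar\rho^k$ controls the regret, and summing it directly controls the violation.

**Lemma 5.** *On every sample path,*

$$
\sum_k\langle\bar\rho^k,Z_k\rangle\ge\frac r2\Phi-CS,\qquad
\Big\|\Big[\sum_kZ_k\Big]_+\Big\|^2\lesssim T^{1-c}\Phi.
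$$

Lemmas 1–5 are proved in Appendix A. They lead to the main result.

**Theorem 1.** *Let $a_k=k^{-1/2}$ and $b_k=k^{-c}$ with $c\in(0,1/2)$. Under Assumptions 1–5, Algorithm 1 satisfies*

$$\mathrm{Reg}\lesssim\sqrt T+V_T+W_T,\tag{8}$$

$$\mathrm{Reg}^{\mathrm c}\lesssim T^{1-\frac c2}+T^{\frac{1-c}2}(V_T+W_T)^{\frac12}.\tag{9}$$

*Both bounds hold without $W_T$ in each of the following cases:*

1. *The constraint functions do not depend on $k$.*
2. *The weights and delays do not depend on $k$.*
3. *The local rule is used.*

Appendix B contains the proof.

For $c<1/4$, Theorem 1 implies (1) in all three cases. It also implies (1) whenever $W_T\lesssim T^{1/2+2c}+V_T$, for instance when $\omega_k\lesssim k^{-1/4}$.

*Remark 1.* Equations (21)–(26) of [1] can also be read as giving the virtual nodes initial weight $1$ and letting them run (3) and (4) with zero functions. Theorem 1 covers this reading too. The recursion is then defined only if all weights stay positive. A positive weight at a virtual node contains an initial unit or a share sent by an agent, so it is at least $pr$. The proof of Lemma 2 therefore applies at every node, with total weight $\mu N$ and lower bound $pr$. The remaining proofs apply with all $\mu N$ nodes counted as agents.

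## 5 | EXAMPLES

These examples explain where Theorem 1 departs from the printed statement. They are not used in its proof. In all of them, $\mathcal X_i=[-1,1]$, $f_{i,k}(x)=-x$, and the constraints are scalar and affine. The gradient estimates are therefore exact.

**Example 1 (the term $W_T$ cannot be dropped in general).** Take two agents, no delays, and

$$g_{1,k}(x)=x+31(-1)^k,\qquad g_{2,k}(x)=x-31(-1)^k,$$

$$
Q_k=\begin{pmatrix}1/2&1/2\\1/2&1/2\end{pmatrix}\ (k\text{ odd}),\qquad
Q_k=\begin{pmatrix}3/4&1/2\\1/4&1/2\end{pmatrix}\ (k\text{ even}).
$$

All assumptions of [1] hold. Since $G_k(x)=x_1+x_2$, we can take $x_*^k=\mathbf 0$, so $V_T=0$.

For $k\ge2$, summing (4) gives $y_1^k+y_2^k=G_{k-1}(x^{k-1})\ge-2$. For odd $k\ge3$, we have $\psi^{k+1}=(1,1)$ and $\zeta_1^k=\zeta_2^k$, and hence $Z_k\ge-2$. For even $k\ge4$, we have $\psi^{k+1}=(5/4,3/4)$, and (4) gives $y_2^k-y_1^k\ge4\cdot31-4=120$. Thus

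$$Z_k=y_1^k+y_2^k+\tfrac1{15}(y_2^k-y_1^k)\ge6.$$

The sum $R_k=\rho_1^k+\rho_2^k$ satisfies $R_{k+1}\ge(1-a_kb_k)R_k+a_kZ_k$. Since $6a_{k+1}\ge4a_k$, it follows that

$$R_{k+2}\ge(1-2a_kb_k)R_k+2a_k\qquad(k\ge3\text{ odd}).$$

Fix $M>0$. For large odd $k$ we have $b_kM\le1$, so $M-R_{k+2}\le(1-2a_kb_k)(M-R_k)$. The series of $a_kb_k$ over odd $k$ diverges and $M$ is arbitrary, so $R_k\to\infty$ along odd $k$. The one-step inequality extends this to even $k$.

Consequently $s_i^k=\lambda_i^k-1\ge R_k/5-1\ge1$ for large $k$. As the series of $a_k$ diverges, $x_i^k\to-1$, and

$$\mathrm{Reg}/T\to2.$$

With a fixed shrink rate $\gamma<1$, the limit is $2(1-\gamma)$. Either limit contradicts (1). The step that fails in [1] is the second estimate of its Lemma 7, which has no term for the change of $g_{i,k}$.

**Example 2 (shares must not be lost).** With time-varying delays, Equations (13)–(15) of [1], read literally, differ from the enlarged graph on which [1] proves its theorem. They let agent $i$ read agent $j$'s values from iteration $k-\kappa_{ij}^k$, and this can skip a share.

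Take $g_{1,k}(x)=x+31$, $g_{2,k}(x)=x-31$, $x^1=\mathbf 0$ and $q_{ij}^k=1/2$. Let $\kappa_{12}^1=1$ be the only nonzero delay, and let $\psi_2^0\in[0,1]$. Agent 1 reads $y_2^0=0$ in place of $y_2^1=-31$. For all $k\ge2$ we then have $y_1^k+y_2^k=G_{k-1}(x^{k-1})+31/2$ and $\psi_1^{k+1}=\psi_2^{k+1}\le1$. Hence $Z_k\ge6$, and the regret is linear as in Example 1.

**Example 3 (the shrink rate must vanish).** Take $N=1$ and $g_{1,k}=-1$. A fixed rate $\gamma>0$, as printed in [1, Equation (16)], forces $x^k\le1-\gamma$ for $k\ge2$. Hence $\mathrm{Reg}\ge\gamma(T-1)$.

**Example 4 (the regret bound is one-sided).** The symbol $O_+$ in [1] is defined with an absolute value, although the proof there addresses only the upper bound. The two-sided bound is false.

Take $N=1$, $g_{1,k}(x)=x$ and $\gamma_k=0$, so that $V_T=W_T=0$. Inequality (A3) below does not use feasibility. With the comparator $1$, it gives $\sum_k(\rho^k-1)(x^k-1)\lesssim S$, and therefore

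$$2\sum_k\rho^k\ge T-\sum_kx^k-CS\ge T-o(T)$$

by (9), (B2) and (B4). The Cauchy–Schwarz inequality yields $\Phi\ge T^{1-c}/9$ for large $T$. By (B3), $\mathrm{Reg}\le C\sqrt T-rT^{1-c}/72$. For $c<1/6$, this rules out $|\mathrm{Reg}|\lesssim T^{1/2+2c}$.

## 6 | CONCLUSION

This paper derived the regret and violation bounds of a delayed zeroth-order primal-dual algorithm from one balance identity. Keeping the damping term in the estimate removes the need for an a priori dual bound and improves the regret. The analysis also shows that constraint tracking can be biased when the network and the constraints both vary, and that local constraint values avoid this bias. The sharp dependence of the constants on the delays and the network size is left for future work.

## APPENDIX A: PROOFS OF LEMMAS 1–5

Since $0\le\sqrt k-\sqrt{k-1}\le a_k$, summation by parts gives, for any nonnegative sequence $(u_k)$,

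$$
\sqrt T\,u_{T+1}-\sum_ka_ku_k\ \le\ \sum_k\frac{u_{k+1}-u_k}{a_k}\ \le\ \sqrt T\,u_{T+1}.\tag{A1}
$$

**Proof of Lemma 1.** The norm bound follows from Lipschitz continuity. By symmetry and the divergence theorem,

$$\mathbb E\,\tilde d_\varphi(x)=\frac n\delta\,\mathbb E[\varphi(x+\delta u)u]=\mathbb E\,\nabla\varphi(w),$$

where $w$ is uniform on $x+\delta\mathbb B^n$. The gradient exists at almost every $w$, and there convexity gives

$$\langle\nabla\varphi(w),x-x'\rangle\ge\varphi(w)-\varphi(x')-L\delta\ge\varphi(x)-\varphi(x')-2L\delta.\qquad\square$$

**Proof of Lemma 2.** Start from any node at any iteration and follow the positive entries of the successive matrices $A_k$. Some agent is reached within $\mu-1$ steps. A reached agent stays reached, because its diagonal entry is positive. While some agent is unreached, an edge leaves the current reached set within $2B$ iterations, and crossing it takes at most $\mu$ steps. So all agents are reached after $D=N(2B+\mu)$ steps.

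Positive entries are at least $p$. Hence, in any product $P$ of $D$ consecutive matrices, the first $N$ rows have all entries at least $r=p^D$. The total weight is $N$, so $r\le\psi_i^k\le N$ for $k>D$. For $k\le D$, use $\psi_i^k\ge p^{k-1}$.

It suffices to prove the second claim for scalar arrays. We use Doeblin's argument. Subtracting $r$ from each entry in the first row of $P$ leaves a nonnegative matrix with column sums $1-r$, and does not change $Pv$ when $\bar v=0$. Thus $\|Pv\|_1\le(1-r)\|v\|_1$ for such $v$. No $A_k$ increases the $\ell_1$-norm. So $t$ consecutive matrices multiply $\|v\|_1$ by at most $\sigma^t/(1-r)$, where $\sigma=(1-r)^{1/D}$.

Now $v^k=w^k-\bar w^k\psi^k$ satisfies

$$v^1=\epsilon^0-\bar\epsilon^0\psi^1,\qquad v^{k+1}=A_kv^k+(\epsilon^k-\bar\epsilon^k\psi^{k+1}).$$

Each input $\epsilon^t-\bar\epsilon^t\psi^{t+1}$ has zero sum and norm at most $C\|\epsilon^t\|$. Therefore $\|v^k\|_1\lesssim\sum_{t=0}^{k-1}\sigma^{k-t}\|\epsilon^t\|$. The quantity to be bounded is $|[A_kv^k]_i|/\psi_i^{k+1}\le\|v^k\|_1/r$. $\square$

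**Proof of Lemma 3.** Summing the updates of $y$ over all nodes gives $N\bar y^k=\sum_ig_i^{k-1}$, which is bounded. The inputs in (4) are bounded too, so Lemma 2 gives $\|z_i^k\|\lesssim1$. Under the local rule this bound is immediate, and $e_k=\mathbf 0$.

Nonnegativity gives $\mathbf 0\le\xi_i^k\le N\bar\rho^k$. Hence $\|\lambda_i^k\|\lesssim\Lambda_k$, and $\|s_i^k\|\lesssim\Lambda_k$ by Lemma 1. Projections are nonexpansive and $x_i^k\in\mathcal X_i$, so

$$\|x_i^{k+1}-x_i^k\|\le a_k\|s_i^k\|+\gamma_k\|x_i^k\|,\qquad\|\rho_i^{k+1}-\xi_i^k\|\le a_k\|z_i^k-b_k\xi_i^k\|.$$

Together with $N(\bar\rho^{k+1}-\bar\rho^k)=\sum_i(\rho_i^{k+1}-\xi_i^k)$, this proves (5).

Put $\eta_k=a_k\Lambda_k$, and write $\hat u_k=\sum_{t=1}^k\sigma^{k-t}u_t$ for a nonnegative sequence $u$. By (5), $\|g_i^{k+1}-g_i^k\|\lesssim\eta_k+\omega_k$. Also $\|y^1\|\lesssim1=\eta_1$, and

$$e_k=\sum_i(g_i^k-g_i^{k-1})+\sum_i(\bar y^k-z_i^k).$$

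Applying Lemma 2 to $\rho$ and to $y$ therefore gives

$$d_k\lesssim\hat\eta_k,\qquad\|e_k\|\lesssim\hat\eta_k+\hat\omega_k.$$

The Cauchy–Schwarz inequality gives $\hat u_k^2\lesssim\sum_{t=1}^k\sigma^{k-t}u_t^2$. Moreover, $b_t/b_k\le1+k-t$ for $t\le k$. Exchanging the order of summation yields

$$\sum_k\hat u_k\lesssim\sum_ku_k,\qquad\sum_k\frac{\hat u_k^2}{b_k}\lesssim\sum_k\frac{u_k^2}{b_k}.\tag{A2}$$

Since $\Lambda_k\ge1$ and $a_k\le b_k\le1$, both $\sum_k\eta_k$ and $\sum_k\eta_k^2/b_k$ are at most $S$. Thus (A2) proves (6). $\square$

**Proof of Lemma 4.** Let $v^k=(1-\gamma_k)x_*^k$ and $\Delta_k=\|x^k-v^k\|^2$, and let $s^k$ stack the vectors $s_i^k$. By (2), $\|x^{k+1}-v^k\|\le\|x^k-a_ks^k-v^k\|$. Squaring and using the boundedness of $\mathcal X$, we get

$$2\langle s^k,x^k-v^k\rangle\le\frac{\Delta_k-\Delta_{k+1}+C\|v^{k+1}-v^k\|}{a_k}+a_k\|s^k\|^2.$$

Here $\|v^{k+1}-v^k\|\le\|x_*^{k+1}-x_*^k\|+C(\gamma_k-\gamma_{k+1})$. Applying (A1) to the bounded sequences $\Delta_k$ and $\gamma_k$ gives

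$$\sum_k\langle s^k,x^k-v^k\rangle\lesssim S+V_T.\tag{A3}$$

Let $\mathbb E_k$ denote expectation given the directions drawn before iteration $k$. These directions determine $x^k$, $\bar\rho^k$ and $\lambda_i^k\ge\mathbf 0$. By Lemma 1,

$$
\mathbb E_k\langle s_i^k,x_i^k-v_i^k\rangle\ge f_{i,k}(x_i^k)-f_{i,k}(v_i^k)+\langle\lambda_i^k,g_{i,k}(x_i^k)-g_{i,k}(v_i^k)\rangle-Ca_k\Lambda_k.
$$

On the right, replacing $\lambda_i^k$ by $\bar\rho^k$ costs at most $2B_gd_k$. Replacing $v_i^k$ by $x_{i,*}^k$ then costs at most $C\gamma_k\Lambda_k\lesssim a_k\Lambda_k$. Sum over $i$ and use $\langle\bar\rho^k,G_k(x_*^k)\rangle\le0$ to obtain

$$\mathbb E_k\langle s^k,x^k-v^k\rangle\ge F_k(x^k)-F_k(x_*^k)+\langle\bar\rho^k,G_k(x^k)\rangle-C(a_k\Lambda_k+d_k).$$

Summing over $k$, taking expectations, and using (6) and (A3) completes the proof. $\square$

**Proof of Lemma 5.** We pair each of the three terms on the right of (7) with $\bar\rho^k$. For the first, (5) gives

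$$2\langle\bar\rho^k,\bar\rho^{k+1}-\bar\rho^k\rangle\ge\|\bar\rho^{k+1}\|^2-\|\bar\rho^k\|^2-Ca_k^2\Lambda_k^2.$$

For the second, $\sum_i\xi_i^k\ge\xi_1^k\ge r\lambda_1^k$ gives

$$2\Big\langle\bar\rho^k,\sum_i\xi_i^k\Big\rangle\ge2r\langle\bar\rho^k,\lambda_1^k\rangle\ge r\big(\|\bar\rho^k\|^2-d_k^2\big).$$

For the third, the projection changes only coordinates that it sets to zero, so $\langle\rho_i^{k+1},\pi_i^k\rangle=0$. Also $\|\pi_i^k\|\le\|z_i^k\|\lesssim1$, because $(1-a_kb_k)\xi_i^k\ge\mathbf 0$. By (5),

$$\langle\bar\rho^k,\pi_i^k\rangle=\Big\langle\bar\rho^k-\frac{\rho_i^{k+1}}{\psi_i^{k+1}},\pi_i^k\Big\rangle\lesssim d_k+a_k\Lambda_k.$$

Together, these estimates yield

$$
2\langle\bar\rho^k,Z_k\rangle\ge N\frac{\|\bar\rho^{k+1}\|^2-\|\bar\rho^k\|^2}{a_k}+rb_k\|\bar\rho^k\|^2-C(a_k\Lambda_k^2+d_k+d_k^2).
$$

Summing over $k$ with (A1) and (6) proves the first claim.

For the second claim, sum (7) itself. Using $\pi_i^k\ge\mathbf 0$, $\sum_i\xi_i^k\le N\bar\rho^k$ and (A1), we get

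$$\sum_kZ_k\le N\Big(\sqrt T\,\bar\rho^{T+1}+\sum_kb_k\bar\rho^k\Big).$$

The right side is nonnegative. By the Cauchy–Schwarz inequality, its squared norm is at most $N^2(\sqrt T+\sum_kb_k)\Phi\lesssim T^{1-c}\Phi$. $\square$

## APPENDIX B: PROOF OF THEOREM 1

By (6), Young's inequality and the Cauchy–Schwarz inequality,

$$
\Big|\sum_k\langle\bar\rho^k,e_k\rangle\Big|\le\frac r4\Phi+C(S+W_T),\qquad
\Big\|\sum_ke_k\Big\|^2\lesssim T^{1-c}(S+W_T).\tag{B1}
$$

Since $G_k(x^k)=Z_k+e_k$, Lemmas 4 and 5 give

$$\mathrm{Reg}+\frac r4\,\mathbb E\Phi\le C(\mathbb ES+V_T+W_T).$$

We now absorb $S$. By (5), $\Lambda_{k+1}\lesssim\Lambda_k$, and $\Lambda_1=1$. So each $\Lambda_k$ has a deterministic bound, and all expectations are finite. Given $\varepsilon>0$, we have $2a_k\le\varepsilon b_k$ for all but finitely many $k$. Using $\Lambda_k^2\le2+2\|\bar\rho^k\|^2$, we obtain

$$S\le\varepsilon\Phi+C_\varepsilon\sqrt T.\tag{B2}$$

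A sufficiently small constant $\varepsilon$ therefore gives

$$\mathrm{Reg}+\frac r8\,\mathbb E\Phi\lesssim\sqrt T+V_T+W_T.\tag{B3}$$

This proves (8), because $\Phi\ge0$.

Assumption 2 gives $\mathrm{Reg}\ge-CT$, so (B2) and (B3) also yield

$$\mathbb E(\Phi+S)\lesssim T+V_T+W_T.\tag{B4}$$

By Jensen's inequality, Lemma 5, (B1) and (B4),

$$(\mathrm{Reg}^{\mathrm c})^2\lesssim T^{1-c}\,\mathbb E(\Phi+S+W_T)\lesssim T^{1-c}(T+V_T+W_T),$$

which proves (9).

It remains to treat the three special cases. The term $W_T$ entered only through (B1). In case 1 it is zero, and in case 3 we have $e_k=\mathbf 0$.

In case 2, write $A_k=A$. By (4), the arrays $Y^k=y^1+\dots+y^k$ satisfy $Y^{k+1}=AY^k+g^k$, where $g^k$ has the entries $g_i^k$ at the agents and zero at the virtual nodes. These inputs are bounded, so Lemma 2 gives

$$\frac1{\psi_i^{k+1}}\sum_{t=1}^k\zeta_i^t=\bar Y^k+O(1)=\frac1N\sum_{t=1}^kG_t(x^t)+O(1).$$

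For $t\le k$, the vector $\psi^{k+1}-\psi^{t+1}=A^t(\psi^{k-t+1}-\psi^1)$ has norm $O(\sigma^t)$, by the contraction of zero-sum vectors in the proof of Lemma 2. Since the $\zeta_i^t$ are bounded and the agents' weights are at least $r$, the left side above equals $\sum_{t=1}^kz_i^t+O(1)$. Summing over $i$ shows that the partial sums of $e_k$ are bounded. With $\bar\rho^1=\mathbf 0$ and (5), it follows that

$$\Big|\sum_k\langle\bar\rho^k,e_k\rangle\Big|=\Big|\sum_{k=1}^{T-1}\Big\langle\bar\rho^{k+1}-\bar\rho^k,\sum_{t=k+1}^Te_t\Big\rangle\Big|\lesssim S.$$

Thus both estimates in (B1) hold without $W_T$, and so do (8) and (9). $\square$
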